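# WORST-CASE EFFICIENCY, IN MEAN AND IN PROBABILITY, OF A SELECTION OF REGRESSION VARIABLES UNDER $L_p$ LOSS

Claude

*Autonomous unpublished manuscript*

## Summary

Randomized selection among least squares fits is considered in normal regression with known variance, when the loss is the $p$-th power of the $L_p$ error, $1\le p<\infty$. The family of models is subject only to a size condition, which for $p=2$ is that of Shibata [13]. We determine the supremum of the efficiencies which can be guaranteed over all such families. It is $1/a_p$ in mean and $1/b_p$ in probability, where $a_p$ and $b_p$ are the best constants in two moment inequalities. Either efficiency is one only for $p=2$. Both are $1/3$ for $p=1$, and for every other $p$ the mean efficiency is strictly the larger. For $p\ne2$, every selection of the length of a Fourier series also fails to be mean efficient at some fixed smooth function.

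*Key words:* Selection of variables, mean efficiency, $L_p$ loss, oracle inequality.

## 1. Introduction

Shibata [12], [13] proved that the FPE, the AIC and the $C_p$ procedures asymptotically attain the risk of the best model, first in probability and then in mean; see also Li [8]. In that theory nothing is lost by having to select the model, and the two concepts of efficiency give the same answer. The loss there is the squared error. This paper shows that both conclusions depend on that choice, and finds what replaces them for every $L_p$ loss.

Sharp results for other losses have come mainly from density estimation in $L_1$. The method of Yatracos [15] and Devroye and Lugosi [4] selects a candidate whose error is, apart from a remainder, at most 3 times the smallest. Randomization reduces the factor to 2 in mean when there are two candidates (Mahalanabis and Štefankovič [9]). With many candidates, 3 is optimal both in probability and in mean (Bousquet, Kane and Moran [2], Aamand et al. [1]). For fixed candidates in Gaussian white noise, Goldenshluger [5] obtained the factor 3 for each $L_p$ norm and the factor 1 for $p=2$. Lacour, Massart and Rivoirard [7] gave oracle inequalities for penalized criteria under $\ell_p$ loss. We know of no earlier determination of the optimal factor for selection when $p\ne1,2$.

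Let the observations be

$$y=\mu+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n),$$

where $\sigma>0$ is known. The mean $\mu=X\beta$ is unrestricted, since there may be infinitely many regressors, and it may depend on $n$. A model $j$ in a finite family $J_n$ is a set of regressors, with span $S_j$ and orthogonal projection $P_j$. Put $\|v\|_p^p=n^{-1}\sum|v_\alpha|^p$ and $\langle u,v\rangle=n^{-1}\sum u_\alpha v_\alpha$. For a fixed $1\le p<\infty$, the loss and the risk are

$$L(j)=\|P_jy-\mu\|_p^p,\qquad R(j)=\mathrm E\,L(j).$$

Let $j^*$ minimize $R(j)$, and assume $R^*=R(j^*)>0$. A selection $\tilde j$ may depend on $y$ and on auxiliary random numbers. As in [13], we define

$$\mathrm{eff}(\tilde j)=R^*/\mathrm E\,L(\tilde j),\qquad \mathrm{a.eff}(\tilde j)=\liminf_{n\to\infty}\mathrm{eff}(\tilde j).$$

Let $N(t)$ be the number of models with $R(j)\le t$. Put $\kappa(t)=1$ if $p\le2$. If $p>2$, put

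$$\kappa(t)=\sup\{(\|v\|_{2p-2}/\|v\|_p)^{p-1};\ 0\neq v\in S_i+S_j,\ R(i)\le t,\ R(j)\le t\}.$$

This ratio of norms appears in [5], where some dependence on it is shown to be unavoidable. For every $p$, such vectors $v$ satisfy

$$\big\||v|^{p-1}\big\|_2\le\kappa(t)\|v\|_p^{p-1},\qquad \|v\|_p\le\kappa(t)\|v\|_2, \tag{1.1}$$

where $0^0=1$. The second inequality follows from the first by the Schwarz inequality. Our size condition is

$$\omega_n=\sup_{t\ge R^*}\frac{\sigma^2\kappa(t)^2\log\{eN(t)t/R^*\}}{n\,t^{2/p}}\longrightarrow0 . \tag{1.2}$$

For $p=2$ it says that $\log\{eN(t)\}=o(nt)$ uniformly in $t\ge R^*$. On arranging the risks in increasing order, this is seen to be equivalent to condition (2.1) of [13], that $\sum_j\delta^{nR(j)}\to0$ for all $0<\delta<1$.

We now define the two constants. Call a triple $(G,G',H)$ of finitely valued random variables *admissible* if

$$\mathrm E(H\mid G,G')=0,\qquad \mathrm E|G'|^p\le\mathrm E|G|^p,\qquad \mathrm E|G+H|^p>0 .$$

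Put

$$b_p=\sup\frac{\mathrm E|G'+H|^p}{\mathrm E|G+H|^p}, \tag{1.3}$$

the supremum being over all admissible triples. Let $a_p$ be the same supremum over those in which $G'$ is distributed as $G$ and is independent of $(G,H)$. The inequalities of Jensen and Minkowski give $1\le a_p\le b_p\le3^p$. One may think of $G$ and $G'$ as the detectable parts of the errors of two models, and of $H$ as a part of $\mu$ too diffuse to be detected. For $p=2$ it adds the same amount to both losses. Otherwise it can change their order.

Say that an efficiency $c$ is *guaranteed in mean* if, for every sequence of families, some selection has $\mathrm{a.eff}\ge c$ along all sequences of means satisfying (1.2). Say that it is *guaranteed in probability* if the same holds with the requirement $\Pr\{R^*/L(\tilde j)<c\}\to0$. Sections 2 and 3 prove that the suprema of the guaranteed efficiencies are $1/a_p$ and $1/b_p$, respectively. Nested models with orthogonal regressors are already least favorable. Section 4 shows that $a_1=b_1=3$, $a_2=b_2=1$, $b_4=6$, and $1<a_p<b_p$ for $p\ne1,2$. For comparison, a factor 3 for the $L_4$ norm is a factor 81 for our loss. Section 5 treats Fourier regression with a fixed function.

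## 2. Lower bounds for the loss of a selection

We first check that $R^*$ remains a lower bound. For an $m$-tuple $T=(j_1,\dots,j_m)$ of models, write $R(T)=\max_sR(j_s)$. The letter $C$ denotes constants. In Lemma 2.1, Theorem 2.1 and Section 3 they do not depend on $n$, $\sigma$, $J_n$ or $\mu$.

LEMMA 2.1. *Fix $m$ and $B$. Suppose that random variables $\xi_T$, $T\in J_n^m$, satisfy*

$$\Pr(|\xi_T|>x)\le2\exp\left[-nx^2/\{2B^2\sigma^2\kappa(R(T))^2\}\right],\qquad x>0 .$$

*Then there is a random variable $V\ge0$ with $\mathrm EV\le R^*$ such that $|\xi_T|\le C\omega_n^{1/2}\{R(T)+V\}^{1/p}$ for all $T$.*

PROOF. Put $t_l=2^lR^*$, and call the least $l\ge0$ with $R(T)\le t_l$ the level of $T$. Then $t_l\le2R(T)$. Put

$$v_l^2=B^2\sigma^2\kappa(t_l)^2/n,\qquad x_l^2=2(m+2)B^2\omega_nt_l^{2/p}.$$

By the definition of $\omega_n$, a tuple of level $l$ satisfies

$$\mathrm E(|\xi_T|-x_l)_+^p\le Cv_l^p\exp\{-x_l^2/(2v_l^2)\}\le C\omega_n^{p/2}t_l\{2^lN(t_l)\}^{-m-2}.$$

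There are at most $N(t_l)^m$ such tuples. Hence the sum of $(|\xi_T|-x_l)_+^p$ over all $T$ has expectation at most $C\omega_n^{p/2}R^*$. Take for $V$ this sum divided by $C\omega_n^{p/2}$.

THEOREM 2.1. *If $\omega_n\le1$, there is a random variable $V\geq0$ with $\mathrm EV\le R^*$ such that*

$$|L(j)-R(j)|\le C\omega_n^{1/2}\{R(j)+V\}\qquad\text{for all } j\in J_n. \tag{2.1}$$

*Hence, under (1.2), every selection satisfies $\mathrm E\,L(\tilde j)/\mathrm E\,R(\tilde j)\to1$, and $L(\tilde j)/R(\tilde j)\to1$ in probability.*

PROOF. By (1.1), $L(j)^{1/p}$ is a Lipschitz function of $\varepsilon$ with constant $\sigma\kappa(R(j))/\sqrt n$. By the Gaussian concentration inequality, Lemma 2.1 applies to $\xi_j=L(j)^{1/p}-\mathrm E\,L(j)^{1/p}$. Also

$$|\mathrm E\,L(j)^{1/p}-R(j)^{1/p}|\le(\mathrm E|\xi_j|^p)^{1/p}\le C\omega_n^{1/2}R(j)^{1/p}.$$

Now use $|u^p-v^p|\le p|u-v|\max(u,v)^{p-1}$ for $u,v\ge0$.

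For $p\neq2$ the bound $R^*$ cannot in general be attained.

THEOREM 2.2. *Let $p\ne2$ and $\eta>0$. For each of the following assertions, there are families $J_n$ of a fixed number $M$ of nested models with orthogonal regressors, and finite sets $\Theta_n$ of means on which $\omega_n=O(n^{-1/3})$ uniformly, such that the assertion holds for every selection $\tilde j$:*

$$\text{(a)}\quad \liminf_{n\to\infty}\max_{\mu\in\Theta_n}\frac{\mathrm E\,L(\tilde j)}{R^*}\ge a_p-\eta ,$$

$$\text{(b)}\quad \liminf_{n\to\infty}\max_{\mu\in\Theta_n}\Pr\{L(\tilde j)\ge(b_p-\eta)R^*\}\ge\frac1M .$$

As in [1] and [2], we use perturbations which cannot be detected. The next lemma builds any such arrangement into a nested regression. By a *configuration* we mean finitely valued random variables $F=(F_1,\dots,F_M)$ and $H_1,\dots,H_M$ with $\mathrm E(H_i\mid F)=0$ for all $i$.

LEMMA 2.2. *Let $p\ne2$ and $\eta>0$, and let a configuration be given. For large $n$ there are $M$ nested models with orthogonal regressors, finitely supported priors $\Pi_1,\dots,\Pi_M$ for $\mu$, and numbers $\upsilon_n>0$, with the following properties.*

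(i) *$\omega_n=O(n^{-1/3})$ uniformly on the supports of the priors.*

(ii) *The marginal laws of $y$ under the $\Pi_i$ are within $o(1)$ of a common law in total variation.*

(iii) *Under $\Pi_i$, $L(j)/\upsilon_n$ converges in mean to $\mathrm E|F_j+H_i|^p+\eta_j$, where $0\le\eta_j\le\eta$.*

PROOF. Put $F_0=0$. The matrix $K=(M+1-\max(i,j))_{0\le i,j\le M}$ is positive definite. Fix $c\ge8\max H_i^2$ so large that $W=cK-(\mathrm EF_iF_j)$ is positive definite.

For $0<\theta<1$, divide $\{1,\dots,n\}$ into blocks. Each value $f$ of $F$ has a block, whose relative size tends to $\theta\Pr(F=f)$. There are $M+1$ extra blocks, whose relative sizes tend to $(1-\theta)/(M+1)$. Let the vector $u_j$ equal $f_j$ on the block of $f$ and vanish on the extra blocks, with $u_0=0$.

The matrix $\theta cK-(\langle u_i,u_j\rangle)$ tends to $\theta W$. Use the rows of its positive square root as the coordinates of vectors $w_0,\dots,w_M$ with respect to the $\|\cdot\|_2$-normalized indicators of the extra blocks. Then

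$$\|w_j\|_p^p/\theta\longrightarrow\eta_j=c_j\{\theta/(1-\theta)\}^{p/2-1},$$

where $c_j$ does not depend on $\theta$. Since $p\ne2$, we can fix $\theta$ so that all $\eta_j\le\eta$.

Put $\delta=n^{-1/3}$ and $r_j=\delta(u_j+w_j)$, so that $\langle r_i,r_j\rangle=\delta^2\theta cK_{ij}$. The vectors $r_0-r_1,\dots,r_{M-1}-r_M$ are nonzero and orthogonal, and the first $j$ of them are orthogonal to $r_j$. Let model $j$ consist of these first $j$ regressors. Then $(I-P_j)r_0=r_j$.

Under $\Pi_i$ put $\mu=r_0+\delta h$. The coordinates of $h$ are independent, have the law of $H_i$ given $F=f$ on the block of $f$, and vanish on the extra blocks. We have

$$\mu-P_jy=\delta(u_j+h+w_j)-P_j(\delta h+\sigma\varepsilon).$$

The spaces $S_j$ consist of vectors constant on blocks. On such vectors all the norms $\|\cdot\|_q$, $1\le q\le\infty$, are equivalent uniformly in $n$. The last term depends only on the block averages of $\delta h+\sigma\varepsilon$, so that its expected $\|\cdot\|_p^p$ is $O(n^{-p/2})=o(\delta^p)$. As $u_j+h$ and $w_j$ have disjoint supports, the law of large numbers gives (iii) with $\upsilon_n=\theta\delta^p$.

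The bias $r_j+\delta(I-P_j)h$ has maximum norm $O(\delta)$. By the choice of $c$, its $\|\cdot\|_2$ norm is at least $\delta(\theta c)^{1/2}/2$ for large $n$. Therefore $R^*\ge\delta^p/C$. Since $N(t)$ and $\kappa(t)$ are bounded, (i) follows.

Finally, let $h'$ be an independent copy of $h$. The chi-square divergence of the marginal law of $y$ from $N(r_0,\sigma^2I_n)$ is

$$\prod_\alpha\mathrm E\exp(\delta^2h_\alpha h_\alpha'/\sigma^2)-1\le(1+C\delta^4)^n-1\longrightarrow0,$$

which proves (ii).

LEMMA 2.3. *For every $p\geq1$ and $\eta>0$ there is a configuration such that, with $F_{M+1}=F_1$, the numbers $x'=\mathrm E|F_j+H_j|^p$ and $x=\mathrm E|F_{j+1}+H_j|^p>0$ do not depend on $j$, and $x'/x>b_p-\eta$.*

PROOF. Take an admissible triple whose ratio in (1.3) exceeds $b_p-\eta$. We may assume that $G$ is not identically zero, since otherwise the ratio is 1 and $(1,1,0)$ will do. Mixing the law with a point mass at $(0,g',0)$ does not decrease the ratio. Hence, after rescaling, we may assume $\mathrm E|G|^p=\mathrm E|G'|^p=1$.

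Take independent copies $(G_s,G_s',\bar H_s)$, $1\le s<M$, and put

$$X_t=\prod_{s<t}G_s\prod_{s\ge t}G_s'\quad(1\le t\le M),\qquad Y_t=\prod_{s<t}G_s\prod_{s>t}G_s'\quad(1\le t<M).$$

For $t<M$ we have $X_t=Y_tG_t'$ and $X_{t+1}=Y_tG_t$. Here $Y_t$ is independent of the $t$-th triple and $\mathrm E|Y_t|^p=1$. Put $Y_M\bar H_M=0$. With an independent uniform index $S$ and addition modulo $M$, define $F_j=X_{j+S}$ and $H_j=Y_{j+S}\bar H_{j+S}$. This is a configuration, and

$$Mx'=(M-1)\mathrm E|G'+H|^p+1,\qquad Mx=(M-1)\mathrm E|G+H|^p+1 .$$

It remains to take $M$ large.

PROOF OF THEOREM 2.2. We apply Lemma 2.2 with a small $\eta'$ in place of $\eta$, and let $\Theta_n$ be the union of the supports. Let $\pi_j$ be the probability of $\tilde j=j$ under the common law in (ii). By conditioning on $\mu$, (iii) holds also for $R(j)$.

(a) Take a triple which nearly attains $a_p$, and put $x=\mathrm E|G+H|^p$ and $x'=\mathrm E|G'+H|^p$. Let $(F_j,H_j)$ be independent copies of $(G,H)$. Then $\mathrm E|F_j+H_i|^p$ equals $x$ if $i=j$, and $x'$ otherwise. By (ii) and (iii),

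$$\max_{\Theta_n}\frac{\mathrm E\,L(\tilde j)}{R^*}\ge\frac{\sum_i\mathrm E_{\Pi_i}L(\tilde j)}{\sum_i\mathrm E_{\Pi_i}R(i)}\ge\frac{\sum_j\pi_j\{(M-1)x'+x\}}{M(x+\eta')}-o(1).$$

Take $M$ large and $\eta'$ small.

(b) Use the configuration of Lemma 2.3, with $\eta'$ so small that $x'/(x+\eta')>b_p-\eta$. Some $j$ has $\pi_j\ge1/M$. Under $\Pi_j$, with probability at least $1/M-o(1)$, we have

$$\tilde j=j,\qquad L(j)\ge\upsilon_n\{x'-o(1)\},\qquad R^*\le R(j+1)\le\upsilon_n\{x+\eta'+o(1)\},$$

where $j+1$ is taken modulo $M$. The assertion follows.

## 3. Selections which attain the bounds

The next two theorems hold for every sample size. Their selections use only $y$, $\sigma$, $J_n$, $p$, $\eta$ and auxiliary random numbers.

THEOREM 3.1. *For $1\le p<\infty$ and $\eta>0$ there is a number $\omega_0(p,\eta)>0$ such that every finite family has a selection $\hat j$ with*

$$\mathrm E\,L(\hat j)\le(a_p+\eta)R^*$$

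*for all $\mu$ with $\omega_n\le\omega_0$.*

THEOREM 3.2. *For $1\le p<\infty$ and $\eta>0$ there is a number $\omega_0(p,\eta)>0$ such that every finite family has a selection $\hat j$ with*

$$\Pr\{L(\hat j)>(b_p+\eta)R^*\}\le\omega_n^{1/4}$$

*for all $\mu$ with $\omega_n\le\omega_0$.*

A difference of two squared losses is affine in $\mu$, and is therefore easy to estimate. For general $p$ we use affine upper bounds, chosen for several models at once so that their sum vanishes.

LEMMA 3.1. *For $z\in\mathbb R$ and $x\in\mathbb R^m$, let $\phi_s(z;x)=\sum_tc_{st}|z-x_t|^p$, $1\le s\le m$, where $\sum_tc_{st}<0$ for each $s$. Assume that*

$$\sum_s\mathrm E\,\phi_s(Z_s;x)\le0 \tag{3.1}$$

*for all $x$ and all finitely valued $Z_1,\dots,Z_m$ with a common mean. Then there are functions $\ell_s(z;x)$, affine in $z$ with slopes $\lambda_s(x)$ and measurable in $x$, such that*

$$\phi_s\le\ell_s,\qquad \sum_s\ell_s\equiv0,\qquad |\lambda_s(x)|\le C\sum_t|x_t-x_1|^{p-1}.$$

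*If permuting the coordinates of $x$ permutes the $\phi_s$ accordingly, the same is true of the $\ell_s$.*

PROOF. Fix $x$. The least concave majorant of $\phi_s$ is

$$\bar\phi_s(z)=\sup\{\mathrm E\,\phi_s(Z);\ Z\text{ finitely valued},\ \mathrm EZ=z\}.$$

It is finite and tends to $-\infty$ as $|z|\to\infty$, because $\sum_tc_{st}<0$. Thus $\sum_s\bar\phi_s$ attains its maximum, which is nonpositive by (3.1). At a maximum point, the $\bar\phi_s$ have supporting lines whose slopes sum to zero. Raising one of these lines, we obtain $\ell_s\ge\phi_s$ with $\sum\ell_s\equiv0$.

The coefficient vectors of all such systems form a closed convex set, whose graph as a function of $x$ is closed. Choose its unique element of least Euclidean norm. This choice is measurable and respects permutations.

Put $d=\max_t|x_t-x_1|$. If $d=0$, the chosen system is zero. Otherwise, the inequalities $\phi_s\le\ell_s\le-\sum_{t\ne s}\phi_t$ give $|\ell_s|\le Cd^p$ on $[x_1-d,x_1+d]$. Hence $|\lambda_s|\le Cd^{p-1}$.

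We separate fitting from comparison by the familiar device of adding and subtracting noise (see, for example, Tian and Taylor [14]). For $0<\tau\le1$ and an independent $\zeta\sim N(0,I_n)$, the vectors

$$y'=y+\tau\sigma\zeta,\qquad y''=y-\sigma\zeta/\tau$$

are independent. Put $q_j=P_jy'$, $L'(j)=\|q_j-\mu\|_p^p$ and $R'(j)=\mathrm E\,L'(j)$. Symmetry and convexity give $\mathrm E\|\sigma P_j\zeta\|_p^p\le R(j)$. Hence, by the inequalities of Jensen and Minkowski,

$$R(j)\le R'(j)\le(1+\tau)^pR(j). \tag{3.2}$$

Suppose that a system as in Lemma 3.1 is given. For $T=(j_1,\dots,j_m)$ put $x_\alpha(T)=(q_{j_1\alpha},\dots,q_{j_m\alpha})$, and let $\lambda_s(T)$ be the vector with coordinates $\lambda_s(x_\alpha(T))$.

LEMMA 3.2. *If $\omega_n\le1$, there is a random variable $V\ge0$ with $\mathrm EV\le R^*$ such that (2.1) holds and, for all $j$, $s$ and $T$,*

$$|L'(j)-R'(j)|\le C\omega_n^{1/2}\{R(j)+V\},\qquad |\langle\lambda_s(T),y''-\mu\rangle|\le C\omega_n^{1/2}\{R(T)+V\}. \tag{3.3}$$

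*Here $C$ depends only on $p$, $\tau$ and the system.*

PROOF. The first bound is proved as in Theorem 2.1. Put $W_T=\sum_tL'(j_t)^{1/p}$, which is positive almost surely. By Lemma 3.1 and (1.1),

$$\|\lambda_s(T)\|_2\le C\kappa(R(T))W_T^{p-1}.$$

Given $y'$, the variable $\xi_T=\langle\lambda_s(T),y''-\mu\rangle/W_T^{p-1}$ is therefore centered normal, with standard deviation at most $C\sigma\kappa(R(T))/\sqrt n$. Apply Lemma 2.1, and use $W_T^p\le C\{R(T)+V\}$, which follows from the first bound. The finitely many variables $V$ so obtained can be replaced by their average.

In the following proofs it suffices to obtain $3\eta$ in place of $\eta$.

PROOF OF THEOREM 3.1. Take

$$\phi_s(z;x)=\frac1m\sum_t|z-x_t|^p-(a_p+\eta)|z-x_s|^p .$$

To check (3.1), let $\bar z$ be the common mean, and let $S$ and $S'$ be uniform indices, independent of each other and of the $Z_s$. Put $G=\bar z-x_S$, $G'=\bar z-x_{S'}$ and $H=Z_S-\bar z$. By the definition of $a_p$,

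$$\sum_s\mathrm E\,\phi_s(Z_s;x)=m\{\mathrm E|G'+H|^p-(a_p+\eta)\mathrm E|G+H|^p\}\le0 .$$

Given $y'$ and $y''$, consider the game in which each of $m$ players names a model, and player $s$ receives

$$A_s(T)=n^{-1}\sum_\alpha\ell_s(y_\alpha'';x_\alpha(T)).$$

The game is symmetric and its payoffs sum to zero. A finite symmetric game has an equilibrium in which all players use the same mixed strategy (Nash [10], Theorem 2). Each player's expected payoff is then zero. Hence there is a distribution $\rho$ on $J_n$ with

$$\sum_{j_2,\dots,j_m}\rho(j_2)\cdots\rho(j_m)A_1(j,j_2,\dots,j_m)\le0\qquad\text{for all }j. \tag{3.4}$$

Take the lexicographically first such $\rho$, and draw $\hat j$ from it.

Since $\phi_1\le\ell_1$, every $T$ satisfies

$$\frac1m\sum_tL'(j_t)-(a_p+\eta)L'(j_1)\le A_1(T)-\langle\lambda_1(T),y''-\mu\rangle .$$

Let $j_1=j^*$, draw $j_2,\dots,j_m$ independently from $\rho$, and take expectations. As $\mathrm E\,R(T)\le m\,\mathrm E\,R(\hat j)$ and $\mathrm EV\le\mathrm E\,R(\hat j)$, (3.2)–(3.4) give

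$$\left(1-\frac1m-C\omega_n^{1/2}\right)\mathrm E\,R(\hat j)\le(a_p+\eta)(1+\tau)^pR^* .$$

By (2.1), $\mathrm E\,L(\hat j)\le(1+C\omega_n^{1/2})\mathrm E\,R(\hat j)$. Choose $m$ large, $\tau$ small, and then $\omega_0$ small.

For Theorem 3.2 we remove the constraint in (1.3) by a multiplier.

LEMMA 3.3. *There is a finite $\gamma\ge1$ such that*

$$\mathrm E|g'+H|^p-b_p\mathrm E|g+H|^p\le\gamma(|g'|^p-|g|^p) \tag{3.5}$$

*for all real $g,g'$ and all finitely valued $H$ with mean zero.*

PROOF. Denote the left side by $u$, and put $v=|g'|^p-|g|^p$. If $v=0$, then $u\le0$. Two choices of $(g,g',H)$ with $v_1>0>v_2$ can be mixed so that the mean of $v$ vanishes. The mean of $u$ is then nonpositive by (1.3), that is, $u_1/v_1\le u_2/v_2$. Thus $\gamma=\sup_{v>0}u/v$ is finite and satisfies (3.5). The choice $g=H=0$ shows that $\gamma\ge1$.

PROOF OF THEOREM 3.2. Put $\eta'=\eta/(b_p+2\eta)$. Choose $m$ with $\eta'(m-1)\ge2\gamma$, and $\theta>0$ with $\theta m^2(2m)^p<\eta'/2$. Take

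$$\phi_1=-\gamma|z-x_1|^p,\qquad \phi_s=|z-x_{s-1}|^p-(b_p+\eta)|z-x_s|^p\quad(2\le s\le m).$$

If the $Z_s$ have mean $\bar z$, then (3.5) gives, by telescoping,

$$\sum_{s\ge2}\mathrm E\,\phi_s(Z_s;x)\le\gamma|\bar z-x_1|^p\le-\mathrm E\,\phi_1(Z_1;x).$$

Thus Lemma 3.1 applies.

For $\nu\in\mathbb R^n$ put $L_\nu(j)=\|q_j-\nu\|_p^p$. Let $\mathcal C$ be the set of all $\nu$ such that

$$|\langle\lambda_s(T),y''-\nu\rangle|<\theta\sum_tL_\nu(j_t)\qquad\text{for all } s\text{ and }T .$$

Call a model $i$ *beaten* if $L_\nu(i)>(b_p+2\eta)L_\nu(j)$ for some $\nu\in\mathcal C$ and some $j$. The inequalities are strict, so rational $\nu$ suffice and this event is measurable. We select the first model $\hat j$ which is not beaten.

To see that there is one, suppose that each $i$ is beaten, by means of $\nu(i)$ and a model $i^+$. Put $d(i)=L_{\nu(i)}(i)>0$. Let $j_1$ minimize $d$, and define $T$ by $j_{s+1}=j_s^+$. Put $\nu_1=\nu(j_1)$, $\nu_s=\nu(j_{s-1})$ for $s\ge2$, and $D=\sum_{s<m}d(j_s)$. Then $D\ge(m-1)d(j_1)$, and so

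$$\Phi=n^{-1}\sum_s\sum_\alpha\phi_s(\nu_{s\alpha};x_\alpha(T))\ge-\gamma d(j_1)+\eta'D\ge\eta'D/2 .$$

On the other hand, $\|q_{j_s}-q_{j_{s+1}}\|_p\le2D^{1/p}$, whence $L_{\nu_s}(j_t)\le(2m)^pD$ for all $s$ and $t$. From $\phi_s\le\ell_s$ and $\sum\ell_s\equiv0$ we obtain

$$\Phi\le\sum_s\langle\lambda_s(T),\nu_s-y''\rangle\le\theta m^2(2m)^pD<\eta'D/2,$$

a contradiction.

With probability at least $1-\omega_n^{1/4}$ we have $V\le\omega_n^{-1/4}R^*$. On this event, (3.2) and (3.3) show that $\mu\in\mathcal C$ if $\omega_0$ is small. Then $L'(\hat j)\le(b_p+2\eta)L'(j^*)$, and (2.1), (3.2) and (3.3) give

$$L(\hat j)\le(1+C\omega_n^{1/4})(b_p+2\eta)(1+\tau)^pR^* .$$

Choose $\tau$ and then $\omega_0$ small.

The two selections serve to identify the optimal constants. We do not claim that they are easy to compute.

## 4. Comparison of the two efficiencies

The constant $b_p$ can be viewed as measuring the failure in $L_p$ of property (M) of Kalton [6], by which vectors of equal norm respond alike to a weakly null perturbation. The interpolation and the reduction to two-point laws used below are standard for centered moments; see Shargorodsky and Sharia [11] and the work of Franchetti and Móri described there.

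THEOREM 4.1. *We have $a_1=b_1=3$, $a_2=b_2=1$ and $b_4=6$. If $1<p<\infty$ and $p\ne2$, then*

$$1<a_p<b_p\le3^{|p-2|}.$$

PROOF. *Upper bound.* For the configuration of Lemma 2.3, consider the operator

$$(Z_j)_j\longmapsto\big(Z_j-\mathrm E(Z_j\mid F)+\mathrm E(Z_{j-1}\mid F)\big)_j,$$

with indices modulo $M$. It is an isometry on $L_2$, and has norm at most 3 on $L_1$ and $L_\infty$. It maps $(F_{j+1}+H_j)_j$ to $(F_j+H_j)_j$. The Riesz–Thorin theorem gives $b_p\le3^{|p-2|}$ for all $p\ge1$.

*Lower bound.* Define

$$s_p=\sup\frac{|g|^p+\mathrm E|H|^p}{\mathrm E|g+H|^p}$$

over real $g$ and finitely valued centered $H$, not both zero. Let $(G,H)$ be such a pair with a probability tending to zero, and $(0,0)$ otherwise. This shows that $a_p\ge s_p$. If $g+H$ is a Bernoulli variable with mean $\theta$, we get

$$s_p\ge\theta^{p-1}(2-\theta)+(1-\theta)^p .$$

For $p=1$, letting $\theta\to0$ gives $a_1=b_1=3$. At $\theta=1/2$ the right side has the value $2^{2-p}$ and the derivative $2^{2-p}(p-2)$. Hence

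$$s_p>2^{2-p}>1\qquad(p<2). \tag{4.1}$$

For $p>2$, let $G=\pm1/2$ with equal probabilities, and let $G+H=\pm1$ have conditional mean $G$. For an independent copy $G'$, the variable $|G'+H|$ is not constant and has second moment 1. Hence $a_p>1$.

*Strict inequality.* Let $p>1$ and $p\ne2$. We shall use

$$\big||u+v|^p-|u|^p-|v|^p\big|\le C(|u||v|^{p-1}+|u|^{p-1}|v|). \tag{4.2}$$

We first show that $s_p<b_p$. Since $b_p>1$, we may assume $s_p>1$. A centered law is a mixture of centered laws on at most two points, so only these need be considered. Take a maximizing sequence with $\mathrm E|g+H|^p=1$. Then $g$ and $\mathrm E|H|^p$ are bounded. If the smaller of the two probabilities tended to zero along a subsequence, $H$ would tend to zero in probability, and by (4.2) the ratio would tend to 1. Hence the supremum is attained, at some $g\ne0$ and some two-point $H$.

This $H$ is not symmetric. Indeed, for symmetric $H$ Clarkson's inequality bounds the ratio by $\max(1,2^{2-p})$, which is less than $s_p$ by (4.1) and our assumption. For a centered asymmetric two-point law and $p\ne2$, we have $\mathrm E(|H|^{p-1}\operatorname{sgn}H)\ne0$. As $p>1$, there is a $t$ with $|t|<|g|$ and

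$$\mathrm E|t+H|^p-|t|^p>\mathrm E|H|^p .$$

The equal mixture of $(g,t,H)$ and $(0,(|g|^p-|t|^p)^{1/p},0)$ is admissible, and its ratio exceeds $s_p$.

Now suppose that $a_p=b_p$. Take a maximizing sequence for $a_p$ with $\mathrm E|G+H|^p=1$. Then $\mathrm E|G|^p$ and $\mathrm E|H|^p$ are bounded. Apply (3.5) conditionally on $(G,G')=(g,g')$. The difference between its right and left sides is nonnegative, and its expectation tends to zero. If $|g'-g|\le\epsilon|g|$, then

$$\mathrm E|g'+H|^p\le(1+\epsilon)^p\mathrm E|g+H|^p,$$

because $|g|^p\le\mathrm E|g+H|^p$. For small $\epsilon$ the difference is therefore at least

$$[b_p-(1+\epsilon)^p-\gamma\{1-(1-\epsilon)^p\}]\,|g|^p,$$

and the bracket is positive.

The laws of $G$ are tight. If a limit law had a support point other than zero, the independent variables $G$ and $G'$ would both lie near that point with probability bounded away from zero along a subsequence. This contradicts the last bound. So $G\to0$ in probability, and its absolute moments of positive order less than $p$ tend to zero. By (4.2) and the independence of $G'$ and $H$,

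$$b_p=\lim\mathrm E|G'+H|^p=\lim(\mathrm E|G|^p+\mathrm E|H|^p)\le s_p,$$

a contradiction.

*The case $p=4$.* For centered $H$, expansion gives

$$6\mathrm E(g+H)^4-\mathrm E(g'+H)^4+6(g'^4-g^4)=5\mathrm E\{H^2+\tfrac25(6g-g')H-g'^2\}^2+\tfrac45(3g+2g')^2\mathrm EH^2 .$$

Hence $b_4\le6$. Let $H$ be centered with the values $3\pm3\sqrt2$. The equal mixture of $(-2,3,H)$ and $(65^{1/4},0,0)$ has $\mathrm EG^4=\mathrm EG'^4$, and the right side vanishes on both components. Hence $b_4=6$.

## 5. Fourier regression with a fixed function

The designs of Theorem 2.2 are specially constructed, and the means vary with $n$. We finally show that neither feature is needed for a loss of efficiency. The setting is close to that of the simulations in [13].

Let $\mu_\alpha=f(\alpha/n)$, where $f$ is continuous with period 1. Model $k$ consists of the trigonometric polynomials of degree at most $k$, for $0\le k\le K_n$.

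THEOREM 5.1. *Assume that $K_n\to\infty$ and $K_n=o(n)$.*

(a) *Condition (1.2) holds whenever $f$ is not a trigonometric polynomial. Hence, for each $\eta>0$, a single selection has $\mathrm{a.eff}\ge1/(a_p+\eta)$ at all such $f$.*

(b) *If $p\ne2$, there is a constant $e_p<1$ such that every selection has $\mathrm{a.eff}\le e_p$ at some infinitely differentiable $f$ which is not a trigonometric polynomial.*

PROOF. (a) Each fitted value has variance $\sigma^2(2k+1)/n$, so that $2k+1\le CnR(k)^{2/p}$. For fixed $k$ the bias does not tend to zero. Hence $n(R^*)^{2/p}\to\infty$.

Put $u=nt^{2/p}$. The models with $R(k)\le t$ have $k\le Cu$, so $N(t)\le Cu$. By Bernstein's inequality, the modulus of a trigonometric polynomial $v$ of degree $k\ge1$ is at least half its maximum on an interval of length $1/(2\pi k)$. As $k=o(n)$, this gives $\|v\|_\infty^p\le Ck\|v\|_p^p$. Thus $\kappa(t)^2\le Cu^{1-2/p}$ for $p>2$. The ratio in (1.2) is therefore at most $Cu^{-\min(1,2/p)}\log u$, and (a) follows.

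(b) Let $U,U'$ be uniform on $[0,2\pi]$ and $Z$ standard normal, all independent. For $c>0$ put

$$A(s)=\mathrm E|c\cos U+s\cos U'|^p,\qquad B(s)=\mathrm E|Z+s\cos U'|^p .$$

Since $\mathrm E|Z|^p=2^{p/2}\Gamma(1+p/2)\mathrm E|\cos U|^p$, the difference $A(0)-B(0)$ has the sign of $c^2/2-\Gamma(1+p/2)^{2/p}$.

The function $\chi(x)=\mathrm E|x+\cos U'|^p$ is even, grows polynomially, and is smooth near zero. We have $\chi''(0)=p(p-1)\mathrm E|\cos U'|^{p-2}$ for $p>1$, and $\chi''(0)=2/\pi$ for $p=1$. By dominated convergence,

$$s^{2-p}\{A(s)-B(s)\}\longrightarrow\chi''(0)(c^2/2-1)/2\qquad(s\to\infty).$$

Now $\Gamma(1+p/2)\ne1$, because $p\ne2$. We can therefore fix $c$ and $d>0$ so that $A(0)-B(0)$ and $A(d)-B(d)$ are nonzero and of opposite signs.

Consider the functions

$$f(x)=\sum_i\delta_i(c\cos2\pi k_ix+s_i\cos2\pi l_ix),\qquad \delta_i^2=\sigma^2(2k_i+1)/n_i,$$

with $s_i\in\{0,d\}$ and integers $Q_i<l_i\le2Q_i$. Starting from $Q_0=n_0=1$, choose successively integers $k_i>2iQ_{i-1}$, $Q_i\ge\exp(k_i^2)$ and $n_i>n_{i-1}$. Take $n_i$ so large that

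$$n_i>4Q_i,\qquad k_i\le K_{n_i}<n_i/2,\qquad \delta_i\le\min(e^{-Q_i},2^{-i}n_{i-1}^{-2}).$$

Require also that, for all permitted $s_i$ and $l_i$, the averages of

$$|c\cos2\pi k_ix+s_i\cos2\pi l_ix|^p\quad\text{and}\quad\mathrm E|Z+s_i\cos2\pi l_ix|^p$$

over the $n_i$ design points be within $1/i$ of their integrals. Since $l_i/k_i\to\infty$, these integrals are $A(s_i)+o(1)$ and $B(s_i)$. Every such $f$ is infinitely differentiable and is not a trigonometric polynomial.

Let $n=n_i$. The terms after the $i$-th change $\mu$ by $O(n^{-3/2})$ in Euclidean norm, which is negligible both for the risks and for the law of $y$. A model which omits a nonzero term of an earlier stage, or which has $k>Q_i$, has risk of larger order than $\delta_i^p$. Among the other models, those with $k<k_i$ have the whole $i$-th term as bias, and those with $k\ge k_i$ have only its second part. For a given bias the risk increases with the variance. That variance is $o(\delta_i^2)$ at $k=2Q_{i-1}$, and equals $\delta_i^2$ at $k=k_i$. Hence, uniformly over our functions,

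$$\min_{k<k_i}R(k)=\delta_i^p\{A(s_i)+o(1)\},\qquad \min_{k\ge k_i}R(k)=\delta_i^p\{B(s_i)+o(1)\}.$$

Thus one of the two ranges of $k$ is *wrong*: on it $R(k)\ge\{1+\epsilon-o(1)\}R^*$, where $\epsilon>0$ depends only on $p$. The wrong range for $s_i=0$ is the complement of that for $s_i=d$.

Give the $s_i$ and $l_i$ independent uniform distributions, condition on the earlier terms, and neglect the later ones. The $Q_i$ possible cosines are orthogonal on the design points. The chi-square divergence of the law of $y$ for $s_i=d$ from that for $s_i=0$ is therefore

$$Q_i^{-1}[\exp\{d^2(2k_i+1)/2\}-1]\longrightarrow0 .$$

Consequently the probability $\pi_i(f)$ that a given selection falls in the wrong range has prior mean at least $1/2-o(1)$. By Fatou's lemma, used as in the individual lower bounds of Devroye [3], some $f$ has $\limsup_i\pi_i(f)\ge1/2$. Part (a) and Theorem 2.1 give $\mathrm{a.eff}\le1/(1+\epsilon/2)$ at this $f$, which completes the proof.

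For this particular design, the best mean efficiency over all such $f$ thus lies between $1/a_p$ and $e_p$. Its exact value is not determined here.
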